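\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Data-driven stabilization by saturation and recurrence]{Data-driven Stabilization of Compact Families of Observable Smooth Systems by Lie Saturation and by Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which unknown smooth systems can be stabilized from sampled outputs, along a single trajectory and without prior data. The plant lies in a known compact family, which may be infinite dimensional. We assume that finitely many Lie derivatives of the output properly embed the state space, and that the target is a unique nondegenerate equilibrium with stabilizable and detectable linearization. We prove that one controller semiglobally stabilizes the family if and only if every plant is approximately null controllable and the state can be returned to a fixed bounded set without knowing the plant. We then show that two classical routes to global controllability can be followed without a model. One is Lie saturation, under a constant rank condition. It covers feedback linearizable systems with unknown linearizing output and unstable zero dynamics, and globally flat systems that satisfy the rank condition. The other is recurrence. It covers systems whose free motion conserves an unknown proper energy, has dense recurrent points, and has controllable linearizations, even if the actuators are bounded. Controllability alone is not enough: we give a compact family of plants, each approximately null controllable in arbitrarily short time, that defeats every deterministic controller. The positive results are existence theorems, and the transients they produce can be very large.
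\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
Fraile, Marchi, and Tabuada~\cite{FMT}, building on Fliess and Join~\cite{FJ}, showed that fast sampling can replace a model. Their plant has one input, an output of full relative degree, and an input gain of known sign. They close by asking for the largest class of systems to which a result of this kind extends.

In their setting the measured output tells the controller what to do at every instant. This is no longer so when the output is not a linearizing output, or when no such output exists. The controller must then experiment, and each experiment starts where the previous one ended. Moreover, the behavior of a smooth plant in one region does not determine its behavior in another. The question thus becomes whether a controller that does not know the plant can undo its own mistakes.

\subsection{Contribution}
We consider multi-input multi-output plants in a known compact family of smooth systems. Such a family is obtained, for instance, by prescribing arbitrarily large bounds on the derivatives of the unknown functions on each ball. Under an observability assumption and a nondegeneracy assumption on the target, both stated in Section~\ref{Sec:Models}, we prove four results.
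\begin{enumerate}
\item The family is semiglobally stabilized by one sampled-data controller if and only if each plant is approximately null controllable and the state can be returned to a fixed bounded set without knowing the plant (Theorem~\ref{Thm:Char}).
\item This is the case when a chain of distributions generated by Lie saturation has locally constant ranks and reaches the whole tangent space (Theorem~\ref{Thm:Sat}). The controller is not told the linearizing coordinates, the relative degree, or the control directions, and the zero dynamics can be unstable.
\item It is also the case when the free motion conserves a proper energy, has dense recurrent points, and has controllable linearizations (Theorem~\ref{Thm:Cons}). The energy is unknown, the actuators may be bounded, and the target need not minimize the energy. The key step is to run the unknown free motion backward in time.
\item It is not implied by approximate null controllability of every plant, even in arbitrarily short time (Theorem~\ref{Thm:Neg}).
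\end{enumerate}
In the positive results, probing stops after a bounded time and convergence is exponential. For small noise bounded by $\overline d$, the asymptotic error is at most $b\,\overline d$, with $b$ independent of the sampling time $T$. The corresponding bound in~\cite{FMT} is proportional to $\overline d\,T^{-n}$.

These results have a price. Unlike the simple controller of~\cite{FMT}, ours depend on the a priori bounds that define the family, and they are not meant to be implemented as written. We give no useful estimate of the sampling rate, the admissible noise, or the size of the transient. That transient can be large even for initial states near the target.

\subsection{Related work}
Extended high-gain observers~\cite{FK} and funnel control~\cite{BIR} need little knowledge of the plant, but they use a known relative degree and well behaved internal dynamics. The dither design of~\cite{WTP} removes knowledge of the control direction for relative degree one. For nonminimum phase plants, the recent design in~\cite{Santos} assumes relative degree one and a partial model. Data-based feedback linearization~\cite{Alsalti,DGPT} uses a dictionary of functions and a sufficiently rich data set. Among these works, \cite{DGPT} is closest to ours, since it does not assume the linearizing coordinates to be known.

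For linear plants, switching among candidate controllers handles very large uncertainty~\cite{Martensson,FB}. See~\cite{SHW} for compact sets of discrete-time linear systems and~\cite{Ilchmann} for an extension to a class of nonlinear systems. Ho et al.~\cite{Ho} treat compactly parametrized nonlinear families in discrete time by selecting consistent models, and they bound the state under a linear one-step growth condition. Discarding falsified candidates, which we do throughout, comes from this literature. Our concern is to keep the state from escaping in the meantime when no growth condition holds. Short probing inputs are used to choose a direction of motion in~\cite{Ornik,Meng}.

The operations in Section~\ref{Sec:Estimation} are those of the Lie saturate of Jurdjevic and Kupka~\cite{JK,Jurdjevic}. The use of recurrence to reverse a drift goes back to Lobry~\cite{Lobry}, and our condition on the linearizations is of Jurdjevic--Quinn type~\cite{JQ}. These works assume a known plant. We also borrow Easton's chains measured by total jump size~\cite{Easton}, and the idea of steering with small corrections along observed orbits~\cite{OGY}. To our knowledge, neither controllability technique has previously been turned into a stabilizing controller for a nonparametric family of unknown plants.

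\section{Notation}
\subsection{General conventions}
The Euclidean norm is $|\cdot|$. For a vector field $Y$, we write $e^{tY}$ for its flow and $L_Y\varphi$ for the Lie derivative of $\varphi$. The pullback of $Y$ by a diffeomorphism $\phi$ is $\phi^*Y=(D\phi)^{-1}\,Y\circ\phi$. The \emph{edge} of a convex cone $\C$ is the subspace $\C\cap(-\C)$.

\subsection{Dependence on the plant}
Plants are indexed by a compact metric space $\Theta$, and we usually omit the index $\theta$. A map depending on $\theta$ is \emph{regular} if it is smooth in its other arguments and all these derivatives are jointly continuous in all arguments. A distribution is regular if its orthogonal projector is. In particular, its rank is then locally constant. Constants hidden in $O(\cdot)$ are uniform in $\theta$ and on the compact set under discussion.

\section{Models}\label{Sec:Models}
The plant is
\begin{equation}\label{Plant}
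\dot x=f_\theta(x,u),\qquad y=h_\theta(x)+d,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ and $h$ are regular and $\theta\in\Theta$ is unknown. We write $f^v=f(\cdot,v)$. The output is sampled with period $T$, the input is held between samples, and $\overline d$ is the supremum of $|d|$ over the sampling instants. Solutions may escape in finite time. The next two assumptions are in force throughout.

\begin{assumption}\label{A1}
There is a finite list of functions $L_{f^{v_1}}\cdots L_{f^{v_j}}h$, $j\ge0$, with the same inputs $v_i$ for all $\theta$, whose stack $H_\theta:\R^n\to\R^J$ is an injective immersion for each $\theta$. The sets $\{(\theta,x):|H_\theta(x)|\le R\}$ are compact.
\end{assumption}

This is a form of the observability used for semiglobal output feedback~\cite{TP}. It implies that $|x-x'|$ and $|H(x)-H(x')|$ are comparable on compact sets, uniformly in $\theta$. The map $H$ is itself unknown.

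\begin{assumption}\label{A2}
For each $\theta$, the equations $f(x,u)=0$, $h(x)=0$ have the unique solution $(0,u_\theta)$, and $u_\theta$ is continuous in $\theta$. The linearization $(A,B,C)$ at this point is stabilizable and detectable, and $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ has full column rank.
\end{assumption}

The rank condition excludes a zero at the origin of the complex plane. Zeros in the open right half-plane are allowed.

\section{A data-driven design methodology}\label{Sec:Method}
A \emph{routine} is a deterministic causal rule, defined for every $T$, that computes held inputs from output samples. It stops at some sampling instant and may return a value. A \emph{controller} is such a rule that never stops. Both may depend on the family, but not on $\theta$. We denote by $x$ and $x^+$ the states at which a routine starts and stops.

A routine has a property \emph{on} a compact set $K$ if there are $\delta,b>0$ such that the following holds for all $\theta\in\Theta$, $x\in K$, $0<T\le\delta$, and $\overline d\le\delta$: the solution exists until the routine stops, the duration, state, and input are bounded by $b$, and the property is true. Finitely many routines can be concatenated, with branching, by taking the smallest $\delta$. Durations are rounded up to multiples of $T$. Since $\delta$ is chosen last, rounding errors can be made as small as required.

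\begin{definition}
The family is \emph{stabilizable} if for every compact $S\subset\R^n$ there are a controller and $\delta,b,\lambda>0$ such that
\begin{equation}\label{Goal}
|x(t)|+|u(t)-u_\theta|\le b\,(e^{-\lambda t}+\overline d\,),\qquad t\ge0,
\end{equation}
for all $\theta\in\Theta$, $x(0)\in S$, $0<T\le\delta$, and $\overline d\le\delta$.

The family is \emph{returnable} if there is a compact set $S_0$ such that, for every compact $K$, some routine achieves $x^+\in S_0$ on $K$.

A plant is \emph{approximately null controllable} if piecewise constant inputs steer it from every state into every neighborhood of the origin.
\end{definition}

Our method is to enlarge, in alternation, what the controller can measure and what it can do.

\begin{definition}
Let a function $\varphi$, a map $\phi$, and a vector field $Y$ be continuous in $(\theta,x)$.
\begin{itemize}
\item $\varphi$ is \emph{readable} if for every compact $K$ and $\eps>0$ some routine returns $\widehat\varphi$ with $|\widehat\varphi-\varphi(x)|\le\eps$ and $|x^+-x|\le\eps$ on $K$.
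\item $\phi$ is \emph{executable} if for every compact $K$ and $\eps>0$ some routine achieves $|x^+-\phi(x)|\le\eps$ on $K$.
\item $Y$ is \emph{executable} if for every compact $K$, every $\eps>0$, and every sufficiently small $s>0$, some routine achieves $|x^+-x-sY(x)|\le\eps s$ on $K$. We call this routine a \emph{step} of length $s$.
\end{itemize}
\end{definition}

Only the final state is constrained. A reading may involve a long excursion, provided the state is put back afterward.

\section{Estimation and motion without a model}\label{Sec:Estimation}

\begin{lemma}\label{Lem:Rules}
The following rules hold.
\begin{enumerate}
\item[(a)] $h$ is readable and every $f^v$ is executable.
\item[(b)] Continuous functions of finitely many readable functions are readable. Compositions of executable maps and nonnegative linear combinations of executable fields are executable. Locally uniform limits of readable functions are readable, and those of executable fields are executable.
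\item[(c)] If $\varphi$ is regular and readable and $Y$ is executable, then $L_Y\varphi$ is readable.
\item[(d)] If $Y$ is regular, complete, and executable, then $e^{tY}$ is executable for $t\ge0$.
\item[(e)] Let $\phi$ and $\phi^{-1}$ be regular and executable. If $\varphi$ is readable, so is $\varphi\circ\phi$. If $Y$ is executable, so is $\phi^*Y$.
\end{enumerate}
In particular, $H$ is readable, and so is $L_YH$ for every executable $Y$.
\end{lemma}

\begin{proof}
Each auxiliary routine is chosen for a compact neighborhood of the states at which it is called.

(a) One sample reads $h$. Holding $v$ for time $s$ gives a step with error $O(s^2+T)$. This is below $\eps s$ when $s$, and then $T$, are small.

(b) Run the routines in succession. Earlier errors propagate only through the ideal functions and maps, which are uniformly continuous on compact sets. For $aY+a'Y'$, take a step of length $as$ along $Y$ and one of length $a's$ along $Y'$. The claims about limits follow from the definitions.

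(c) Read $\varphi$ with accuracy $\eps s$, take a step of length $s$, and read again with the same accuracy. The difference quotient is $L_Y\varphi(x)+O(\eps+s)$ and the displacement is $O(s)$.

(d) The exact trajectories from $K$ fill a compact set, near which $Y$ is Lipschitz. Taking $N$ steps of length $t/N$ is an Euler scheme with local error $O(\eps/N+1/N^2)$, hence with global error $O(\eps+1/N)$.

(e) Execute $\phi$, read $\varphi$, and execute $\phi^{-1}$. For the field, execute both maps with accuracy $\eps s$ and take a step along $Y$ between them. Then
$$x^+=\phi^{-1}\big(\phi(x)+sY(\phi(x))\big)+O(\eps s)=x+s\,\phi^*Y(x)+O(\eps s+s^2).\qedhere$$
\end{proof}

Call two points of $\Theta\times\R^n$ \emph{indistinguishable} if every readable function takes the same value at both.

\begin{lemma}\label{Lem:Consistent}
A continuous function that agrees at indistinguishable points is readable.
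\end{lemma}

\begin{proof}
The pairs $q,q'\in\Theta\times K$ with $|\varphi(q)-\varphi(q')|\ge\eps$ form a compact set, and each is separated by a readable function. Hence there are finitely many readable functions and an $r>0$ such that every such pair is separated by more than $2r$ by one of them. Read these functions with accuracy $\min\{r,\eps\}$. Choose any $q'\in\Theta\times K$ whose values are within $r$ of the readings, and return $\varphi(q')$.
\end{proof}

Let $\D$ be a regular distribution, and let $\Pi$ be the orthogonal projector of $\R^J$ onto $DH\,\D$. For a smooth compactly supported $c:\R^J\to\R^J$, define a section $X_c$ of $\D$ by
$$L_{X_c}H=\Pi\,c(H).$$
It is regular and compactly supported. A \emph{word} of $\D$ is a map $w=e^{X_{c_1}}\circ\dots\circ e^{X_{c_l}}$. Its inverse is again a word, since $X_{-c}=-X_c$. For fixed $\theta$, the map $H_\theta$ is a closed embedding, so every smooth compactly supported section of $\D$ equals some $X_c$. The words therefore exhaust the group generated by the flows of such sections, although their labels $c_1,\dots,c_l$ do not involve $\theta$.

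\begin{lemma}\label{Lem:Edge}
Let $\mathcal Y$ be a set of executable fields, and let $\C(\theta,x)$ be the closed convex cone generated by their values. If the edge $\D$ of $\C$ is regular, then all the fields $X_c$ and all the words of $\D$ are executable.
\end{lemma}

\begin{proof}
At indistinguishable points, $H$ and all $L_YH$, $Y\in\mathcal Y$, agree. Hence so do the cones $DH\,\C$, their edges $DH\,\D$, and the vectors $\Pi\,c(H)$. By Lemma~\ref{Lem:Consistent}, $L_{X_c}H$ is readable.

At every point $X_c\in\C$. By continuity and compactness, there are nonnegative combinations $Y_1,\dots,Y_N$ of elements of $\mathcal Y$ such that
$$\min_j|L_{Y_j}H-L_{X_c}H|\le\eps\quad\text{on }\Theta\times K.$$
These $N$ numbers are readable. Read them with accuracy $\eps s$, select the smallest, and take a step of length $s$ along the corresponding $Y_j$. For the selected index, $Y_j(x)=X_c(x)+O(\eps)$. For small $s$ we have therefore made a step along $X_c$ with error $O(\eps s)$. The claim about words follows from Lemma~\ref{Lem:Rules}(b),(d).
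\end{proof}

\section{Controller design}\label{Sec:Design}
We need two more components: a way to try finitely many candidates, and a controller for the final approach.

\begin{lemma}\label{Lem:Trial}
Let $P=\Theta\times P'$, where $P'$ is a compact metric space of further hidden parameters, possibly a point. Let $\Z\subset P\times\R^n$ be compact. Suppose that we are given a set of actions, each \emph{valid} on an open subset of $P\times\R^n$, and that these subsets cover $\Z$. Then there are actions $a_1,\dots,a_N$, balls $B_i\subset\R^J$, index sets $I_\pi$ for $\pi\in P$, and $r>0$ with the following property. Whenever $(\pi,x)\in\Z$ and $|\widehat\xi-H(x)|\le r$:
\begin{itemize}
\item some $i\in I_\pi$ satisfies $\widehat\xi\in B_i$;
\item for every such $i$, the point $(\pi,x)$ lies in a fixed compact set on which $a_i$ is valid.
\end{itemize}
\end{lemma}

\begin{proof}
By Assumption~\ref{A1}, each point of $\Z$ has a compact neighborhood of the form $\{\pi\in P_i,\ |H(x)-\xi_i|\le3r_i\}$ on which one action is valid. Here $P_i$ is a neighborhood of its parameter and $\xi_i$ is its image under $H$. Cover $\Z$ by finitely many of the corresponding neighborhoods of radius $r_i$. Let $B_i$ be the closed ball with center $\xi_i$ and radius $2r_i$, let $r=\min r_i$, and let $I_\pi=\{i:\pi\in P_i\}$.
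\end{proof}

The \emph{trial rule} chooses any index that has not been struck and satisfies $\widehat\xi\in B_i$. It strikes that index if the action is seen to fail. Provided valid actions are never seen to fail, no index in $I_\pi$ is ever struck. The rule then always has a choice, and at most $N$ failures occur.

Let $U=\{u_\theta:\theta\in\Theta\}$ and $R_0=\max_\theta|H_\theta(0)|$. For $v\in U$ define
$$\rho(x,v)=|h(x)|+|L_{f^v}H(x)|+\max\{0,|H(x)|-R_0\}.$$
For fixed $v$ this function is readable. It vanishes only at $(0,u_\theta)$, and its sublevel sets in $\Theta\times\R^n\times U$ are compact. Hence $|x|+|v-u_\theta|$ is uniformly small when $\rho$ is small.

\begin{lemma}\label{Lem:Local}
There is $\eta>0$ such that, for each $v\in U$, some controller achieves~\eqref{Goal} for all $\theta$ and $x(0)$ with $\rho(x(0),v)\le\eta$, and all sufficiently small $T$ and $\overline d$.
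\end{lemma}

\begin{proof}
\textbf{Candidates.} Fix a plant $\theta_0$ with linearization $(A,B,C)$. By Assumption~\ref{A2} and the Hautus test, we can choose $K_0,M_1,M_2$ so that $A+BK_0$ and $\left[\begin{smallmatrix}A-M_1C&B\\M_2C&0\end{smallmatrix}\right]$ are Hurwitz. Consider
\begin{equation}\label{Linear}
\dot{\widehat x}=(A+BK_0)\widehat x+M_1(y-C\widehat x),\qquad \dot{\widehat u}=M_2(y-C\widehat x),\qquad u=\widehat u+K_0\widehat x.
\end{equation}
For \emph{every} $\theta$, the point $\zeta=(x,\widehat x,\widehat u-u_\theta)=0$ is an equilibrium of the noise-free closed loop. For $\theta=\theta_0$ its linearization is Hurwitz, as the coordinates $(x-\widehat x,\widehat u-u_\theta,\widehat x)$ show.

\textbf{Selection.} Let $\sigma(\theta)$ consist of the first $2n$ Markov parameters of plant $\theta$. They determine the transfer function, and the hidden modes are stable. So~\eqref{Linear} yields a Hurwitz matrix whenever $\sigma(\theta)=\sigma(\theta_0)$. By compactness of $\Theta$, it also does so whenever $|\sigma(\theta)-\sigma(\theta_0)|\le3r_0$, for some $r_0>0$. Choose finitely many plants $\theta_i$ so that the balls with centers $\sigma(\theta_i)$ and radii $r_i$ cover $\sigma(\Theta)$.

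The functions
$$\frac{\partial}{\partial v'}\Big|_{v'=v}L_{f^{v'}}L_{f^v}^{\,j}h,\qquad 0\le j<2n,$$
are readable, being limits of difference quotients. They are continuous in $(\theta,x,v)$ and equal $\sigma(\theta)$ at $(0,u_\theta)$. For small $\eta$, one reading thus gives $\widehat\sigma$ within $\min r_i$ of $\sigma(\theta)$ and leaves the state near the origin. Select any $i$ with $|\widehat\sigma-\sigma(\theta_i)|\le2r_i$. Such an $i$ exists, and it satisfies $|\sigma(\theta)-\sigma(\theta_i)|\le3r_i$.

\textbf{Convergence.} Run the Euler discretization of candidate $i$ from $\widehat x=0$, $\widehat u=v$. Near $\zeta=0$,
$$\zeta(k+1)=(I+T\mathcal A)\zeta(k)+T\,O\big(|\zeta(k)|^2+T|\zeta(k)|+\overline d\,\big),$$
where $\mathcal A$ ranges over a compact set of Hurwitz matrices. Use the norm defined by the solution $Q$ of $\mathcal A^\top Q+Q\mathcal A=-I$. On a small ball, and for small $T$,
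$$|\zeta(k+1)|_Q\le(1-\lambda T)|\zeta(k)|_Q+O(T\overline d\,),$$
with uniform constants. The ball is invariant for small $\overline d$ and contains $\zeta(0)$ for small $\eta$. Between samples, $x$ moves by $O(T|\zeta(k)|)$. This gives~\eqref{Goal}.
\end{proof}

\section{Main results}\label{Sec:Main}
The proofs of the results in this section are in the Appendix.

\subsection{A characterization}
\begin{theorem}\label{Thm:Char}
Under Assumptions~\ref{A1} and~\ref{A2}, the family~\eqref{Plant} is stabilizable if and only if it is returnable and each of its plants is approximately null controllable.
\end{theorem}

For example, if some constant input makes the plants uniformly ultimately bounded, approximate null controllability is all that is needed. The next two theorems treat families in which no such input need exist.

\subsection{Saturating systems}
For each plant, set $\D_0=\{0\}$. Given a smooth distribution $\D_k$, let $G_k$ be the group generated by the flows of its smooth compactly supported sections. Let $\C_k(x)$ be the closed convex cone generated by the vectors
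$$\phi^*f^v(x)\quad\text{and}\quad\phi^*X(x),$$
where $\phi\in G_k$, $v\in\R^m$, and $X$ is such a section. Let $\D_{k+1}$ be the edge of $\C_k$. Then $\D_k\subset\D_{k+1}$, and the construction is invariant under changes of coordinates and invertible static feedback.

We call the family \emph{saturating} if $\D_1,\dots,\D_n$ are regular and $\D_n=\R^n$.

\begin{theorem}\label{Thm:Sat}
Under Assumptions~\ref{A1} and~\ref{A2}, every saturating family is stabilizable.
\end{theorem}

\subsection{Conservative systems}
We call the family \emph{conservative} if the following conditions hold.
\begin{enumerate}
\item[(C1)] There is a regular function $E$, with compact sublevel sets in $\Theta\times\R^n$, such that $L_{f^0}E=0$.
\item[(C2)] For each $\theta$, the positively recurrent points of $f^0$ are dense.
\item[(C3)] For each $\theta$, the linearization of the plant along every solution of $\dot x=f^0(x)$ is controllable on $[0,1]$.
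\end{enumerate}
If $f^0$ is Hamiltonian and satisfies (C1), then (C2) follows from Poincar\'e's recurrence theorem.

\begin{theorem}\label{Thm:Cons}
Under Assumptions~\ref{A1} and~\ref{A2}, every conservative family is stabilizable.
\end{theorem}

In both classes, a single trajectory can substitute for an experiment with resets.

\begin{corollary}\label{Cor:Learn}
Let the family be saturating or conservative, with $h(x)=x$. For every compact set $K$ of initial states, every compact $Q\subset\R^n\times\R^m$, and every $\eps>0$, some routine returns $f_\theta$ on $Q$ with uniform error at most $\eps$ and achieves $|x^+-x|\le\eps$ on $K$.
\end{corollary}

\subsection{Controllability is not enough}
\begin{theorem}\label{Thm:Neg}
There is a compact family with $n=2$, $m=1$, and $h(x)=x$ that satisfies Assumptions~\ref{A1} and~\ref{A2} and has the following properties.
\begin{enumerate}
\item Each plant can be steered from every state into every neighborhood of the origin in arbitrarily short time.
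\item For every deterministic controller and every $T>0$, there is a plant whose noise-free closed-loop solution from $(2,0)$ is unbounded.
\end{enumerate}
\end{theorem}

\section{Examples}\label{Sec:Examples}
\subsection{Feedback linearizable and triangular systems}
The following class contains singular triangular systems of the kind studied, with a known model, in~\cite{KP}.

\begin{proposition}\label{Prop:Tri}
Suppose that a regular diffeomorphism $z=\Psi_\theta(x)$ of $\R^n$ brings each plant to the form
$$\dot z_i=F_i(z_1,\dots,z_{i+1}),\qquad i=1,\dots,r,\qquad z_{r+1}=u,$$
where the number and sizes of the blocks are locally constant in $\theta$. Suppose that the range of each $F_i(z_1,\dots,z_i,\cdot)$ has the whole space as its convex hull. Then the family is saturating.
\end{proposition}

\begin{proof}
We show by induction that $\D_k=\ker D(z_1,\dots,z_{r-k})$. Put $i=r-k\ge1$. The group $G_k$ preserves $z_1,\dots,z_i$ and is transitive on their level sets, so $\phi^*X\in\D_k$. For $j<i$, the $z_j$-component of $\phi^*f^v(x)$ equals that of $f^0(x)$. Its $z_i$-component is $F_i(z_1,\dots,z_i,\cdot)$ evaluated at an arbitrary last argument. Hence $\C_k(x)$ is the closed cone generated by the affine space $f^0(x)+\ker D(z_1,\dots,z_{i-1})$. Its edge is this kernel.
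\end{proof}

\begin{corollary}
Fix $n$, $m$, and any function $M:\N\to(0,\infty)$. Consider all plants with $h(x)=x$ that are brought to a Brunovsk\'y form with $m$ chains by a diffeomorphism $z=\Psi(x)$ of $\R^n$, $\Psi(0)=0$, and a change of input $v=\alpha(z)+\beta(z)u$. Require, for all $j$, that the derivatives of order at most $j$ of $\Psi,\Psi^{-1},\alpha,\beta,\beta^{-1}$ be bounded by $M(j)$ on the ball of radius $j$. This family is stabilizable.
\end{corollary}

\begin{proof}
There are finitely many Brunovsk\'y forms, and for each the family is compact by the Arzel\`a--Ascoli theorem. Grouping the states by their distance from the input gives the form in Proposition~\ref{Prop:Tri}. The two assumptions hold with $H(x)=x$ and $u_\theta=-\beta(0)^{-1}\alpha(0)$.
\end{proof}

For a nonminimum phase example, take
$$\dot x_1=a_1(x_1)+a_2(x_1)x_2,\qquad \dot x_2=a_3(x_1)+a_4(x_2)u,\qquad y=x_2+d.$$
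Assume only that $a_1(0)=0$, $a_1'\ge1$, and $|a_2|,|a_3'|,|a_4|\ge1$, together with derivative bounds as above. Assumption~\ref{A1} holds with $H=(x_2,a_3(x_1))$, and Assumption~\ref{A2} is immediate. So one controller stabilizes all these plants, although their zero dynamics $\dot x_1=a_1(x_1)$ are unstable and may escape in finite time.

\subsection{Flat systems}
Suppose a plant is flat~\cite{FLMR} without singularities. Then there is a smooth surjection $\Phi(\zeta_0,\dots,\zeta_\nu)$ from a Euclidean space onto $\R^n$ such that $\Phi(\zeta,\dot\zeta,\dots,\zeta^{(\nu)})$ is a state trajectory for every smooth curve $\zeta$. The proof below iterates the idea behind the ruled manifold criterion~\cite{Rouchon}.

\begin{proposition}
If every plant admits such a map $\Phi$ and $\D_1,\dots,\D_n$ are regular, then the family is saturating.
\end{proposition}

\begin{proof}
Fix a plant and suppose that $\D_n\ne\R^n$. Then $\D:=\D_k=\D_{k+1}\ne\R^n$ for some $k<n$. The cones $\C_k$ are invariant under $G_k$, hence so is their edge $\D$. Thus $\D$ is involutive. In a foliation chart with transverse coordinate $\tau$, membership of a tangent vector in $\C_k$ depends only on $\tau$ and on the $\tau$-component of the vector.

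We show by descending induction on $l$ that $\partial_l\Phi=\partial\Phi/\partial\zeta_l$ takes values in $\D$. Assume this for all indices above $l$. Then $\tau\circ\Phi$ is locally independent of the corresponding variables. Fix $(\zeta_0,\dots,\zeta_{\nu+1})$, a vector $e$, and $\kappa\in\R$. Let $\zeta^t$ be obtained by adding $te$ to $\zeta_{l+1}$, and put
$$Y(t)=\sum_{i\le l}\partial_i\Phi(\zeta^t)\,\zeta^\kappa_{i+1}.$$
The transverse coordinate of $\Phi(\zeta^t)$ and the transverse component of $Y(t)$ are locally constant in $t$. So whether $Y(t)\in\C_k$ does not depend on $t$. For $t=\kappa$ it holds, since $Y(\kappa)$ is a velocity of the plant modulo $\D$. Hence it holds for $t=0$.

As $\kappa$ varies, $Y(0)$ traces a line with direction $\partial_l\Phi(\zeta)e$. This direction is therefore in the edge $\D$, which completes the induction. By Sard's theorem $D\Phi$ is onto at some point, contradicting $\D\ne\R^n$.
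\end{proof}

\subsection{An underactuated aircraft}
Consider the planar aircraft of~\cite{HSM} with an unknown coupling $\kappa$ and an unknown force field $a$:
$$\ddot q=a(q)+Y_1u_1+Y_2u_2,\qquad Y_1=(\mathbf e,0),\quad Y_2=(\kappa\mathbf e',1).$$
Here $q=(q_1,q_2,\vartheta)$, $\mathbf e=(-\sin\vartheta,\cos\vartheta)$, and $\mathbf e'=d\mathbf e/d\vartheta$. With $\mathcal S=\operatorname{span}\{Y_1,Y_2\}$, we have $\D_1=\{0\}\times\mathcal S$.

Let $Y=s_1Y_1+s_2Y_2$. On compact sets, the map $\dot q\mapsto\dot q+Y(q)$ agrees with an element of $G_1$. Modulo $\D_1$, it pulls $f^0$ back to
$$\big(\dot q+Y,\ a-(\dot\vartheta+s_2)s_1(\mathbf e',0)\big).$$
This is a saddle surface, whose convex hull is a three-dimensional affine space. Since $G_1$ fixes $q$ and changes $\dot q$ only within $\mathcal S$, we get $\D_2=\mathcal S\times\R^3$. All translations of $\dot q$ are now available, so $\D_3=\R^6$.

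Every compact family of these aircraft is therefore saturating. None is globally feedback linearizable, because the rank jumps from $2$ to $5$ with only two inputs.

\subsection{Oscillators sharing one bounded actuator}
Let
$$\ddot q_i=-V_i'(q_i)+b_i\tanh u,\qquad i=1,2,\qquad y=(q_1,q_2)+d.$$
Assume $1\le|b_i|\le2$, $V_i'(0)=0$, $V_i(q)\ge q^2/4-1$, $V_1''\le2$, and $V_2''\ge3$, together with derivative bounds. The potential $V_1$ may have several wells and a local maximum at the target.

Conditions (C1) and (C2) hold with the mechanical energy. If (C3) failed, the adjoint equations $\ddot\lambda_i=-V_i''(q_i)\lambda_i$ would have a nonzero solution with $b_1\lambda_1+b_2\lambda_2\equiv0$. Differentiating twice gives $(V_1''-V_2'')\lambda_1\equiv0$, a contradiction. The two assumptions hold with $H=(q,\dot q)$ and $u_\theta=0$, so Theorem~\ref{Thm:Cons} applies.

\section{Conclusions}
For compact observable families with a nondegenerate target, the only obstacle that ignorance of the model adds to stabilization is the return to a bounded set. Lie saturation and recurrence both overcome it, while controllability by itself does not.

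Returnability is a property of the whole family, and we have no geometric test for it that is both necessary and sufficient. We also do not know whether the regularity of the distributions $\D_k$ can be dropped for flat systems. Finally, our constructions rely on compactness at every stage. Versions with explicit and moderate bounds would be needed for practical use.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{Thm:Char}]
\textbf{Necessity.} Run a stabilizing controller until $be^{-\lambda t}\le1/2$, and require $b\overline d\le1/2$. This returns the state to the unit ball. With $d=0$, the same controller shows that each plant is approximately null controllable.

\textbf{A finite list of plans.} For sufficiency, let $\eta$ be given by Lemma~\ref{Lem:Local}, and let $S_1$ be the closed unit neighborhood of $S_0$. A plan consists of a piecewise constant input on a finite interval, a value $v\in U$, and a number $R$. It is valid at $(\theta,x)$ if the solution exists, stays in $\{|H|<R\}$, and ends where $\rho(\cdot,v)<\eta/4$.

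Validity is an open condition, and by approximate null controllability some plan is valid at each point. Apply Lemma~\ref{Lem:Trial} to $\Theta\times S_1$. Let $R$ now exceed the numbers in all the resulting plans, as well as $|H|$ on $\Theta\times S_1$.

\textbf{Preventing escape.} Cut each input into constant pieces so short that no piece, even with its duration doubled, takes any plant from $\{|H|\le R+3\}$ out of $\{|H|\le R+4\}$. Before each piece read $H$, and abort if the reading has norm above $R+1$. If the readings are accurate enough, every execution ends in a fixed compact set $K_1$. Moreover, on the compact sets in Lemma~\ref{Lem:Trial}, a valid plan is not aborted and ends where $\rho(\cdot,v)<\eta/3$.

\textbf{The controller.} First return from $S$ to $S_0$. Read $H$, choose a plan by the trial rule, and execute it as just described. Then read $\rho(\cdot,v)$, so accurately that the result is within $\eta/6$ of its values both before and after the reading. If the result is at most $\eta/2$, start the controller of Lemma~\ref{Lem:Local}. Otherwise strike the plan, return to $S_0$ from a compact neighborhood of $K_1$, and repeat.

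Valid plans pass the test, so the number of rounds is bounded. So are their durations, states, and inputs. Lemma~\ref{Lem:Local} now gives~\eqref{Goal} after $b$ is enlarged.
\end{proof}

\begin{lemma}\label{Lem:Span}
Suppose that at every $(\theta,x)$ the values of executable fields generate $\R^n$ as a closed convex cone. Then the family is stabilizable, and the conclusion of Corollary~\ref{Cor:Learn} holds when $h(x)=x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:Edge}, the words of $\D=\R^n$ are executable. For each $\theta$ they act transitively on $\R^n$, so each plant is approximately null controllable.

Given $K$, compactness provides words $w_1,\dots,w_N$ with $\min_j|H\circ w_j|<R_0+1$ on $\Theta\times K$. These numbers are readable by Lemma~\ref{Lem:Rules}(e). Read them, select the smallest, and execute its word. With sufficient accuracy, $|H(x^+)|\le R_0+2$. The family is thus returnable, and Theorem~\ref{Thm:Char} applies.

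If $h(x)=x$, take $H=h$. The words then do not depend on $\theta$, and each $f^v\circ w$ is readable. By transitivity, indistinguishable points have the same $f_\theta$. Lemma~\ref{Lem:Consistent} shows that $f_\theta(q,v)$ is readable for each fixed $(q,v)$. Read it on a fine finite net of $Q$ and use equicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sat}]
We show by induction that the fields $X_c$ and the words of $\D_k$ are executable. This is trivial for $k=0$. If it holds for $k$, then all the fields $w^*f^v$ and $w^*X_c$ are executable by Lemma~\ref{Lem:Rules}. For each $\theta$, their values generate $\C_k$. Its edge $\D_{k+1}$ is regular, so Lemma~\ref{Lem:Edge} gives the claim for $k+1$. Since $\D_n=\R^n$, Lemma~\ref{Lem:Span} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Cons}]
The main task is to show that $-f^0$ is executable. Waiting for the state to come back is not sufficient, since the actual orbit need not be recurrent. Searching for a recurrent orbit changes the unknown energy, and there may be too many failed attempts for these changes to be negligible. We prevent them from accumulating by steering back onto orbits recorded earlier.

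Fix a compact set $K$. Let $E_0=\max_{\Theta\times K}E$ and $\Omega=\{E\le E_0+1\}$. This set is compact and invariant under the free flow. Write $F=e^{f^0}$ and $\|x-x'\|=|H(x)-H(x')|$.

\textbf{Chains.} By (C3), at each $(\theta,x)$ there is a finite-dimensional space of piecewise constant inputs on $[0,1]$ on which the derivative of the endpoint map is onto. The implicit function theorem and compactness then give $\Lambda\ge1$ with the following property. For sufficiently close $x,x'$ in a neighborhood of $\Omega$, an input bounded by $\Lambda\|x-x'\|$ steers $x$ to $F(x')$ in unit time. We call this input a kick.

A \emph{chain} is a finite sequence of jumps and of arcs of the free flow, the arcs being traversed in either direction. Its \emph{size} is the total $\|\cdot\|$-length of the jumps. The \emph{effort} of a piecewise constant input bounded by $1$ is $\int|u|$. After enlarging $\Lambda$, there is $\beta_*>0$ such that the following hold for $\beta\le\beta_*$ and starting points in $\Omega$.
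\begin{enumerate}
\item[(i)] $E$ varies by at most $\Lambda\beta$ along a chain of size $\beta$.
\item[(ii)] An input of effort $\beta$ and any duration has a solution, whose endpoints are joined by a chain of size at most $\Lambda\beta$.
\item[(iii)] For every $\beta'>0$, the plant can be steered from the first to the last point of a chain of size $\beta$ with effort at most $\Lambda\beta+\beta'$.
\end{enumerate}
Claim (i) holds because $E$ is conserved on arcs and is locally Lipschitz. For (ii), the bound $\dot E=O(|u|)$ confines the solution to a compact set. On each time interval of length at most one, Gronwall's inequality bounds its deviation from the free solution by $O(\int|u|)$.

For (iii), first consider an arc from $x$ to $e^{tf^0}x$, with $t\in\R$. Choose a recurrent point $\widetilde x$ very close to $x$ and kick to $F(\widetilde x)$. Apply $u=0$ until the state is very close to $e^{(t-1)f^0}x$, and kick to $e^{tf^0}x$. The effort is arbitrarily small. A jump from $x$ to $x'$ is realized by a kick to $F(x')$, followed by the arc with $t=-1$.

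\textbf{Tracking a recorded orbit.} We claim that there is $\mu_0>0$ with the following property. For every $\mu>0$ there are $\ell\in\N$ and a routine that takes any state within $\mu_0$ of a point $p\in\Omega$ to within $\mu/2$ of $F^\ell(p)$. The routine needs only sufficiently accurate values of $H(p),H(F(p)),\dots,H(F^\ell(p))$.

Fix $(\theta,p)\in\Omega$. By (C3), there is a linear map $\Gamma$ from $\R^J$ into a finite-dimensional space of piecewise constant inputs on $[0,1]$ such that the endpoint $x^+$ under the input $\Gamma(H(x)-H(p))$ has zero derivative in $x$ at $x=p$. By continuity of derivatives, the same $\Gamma$ gives
\begin{equation}\label{Halve}
\|x^+-F(p')\|\le\tfrac12\|x-p'\|
\end{equation}
for all $(\theta',p')$ near $(\theta,p)$ and all $x$ within a fixed distance of $p'$. Lemma~\ref{Lem:Trial} provides a list of $N_0$ such gains. Take the smallest of the associated distances.

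In each unit interval, choose a gain by the trial rule, using the recorded value of the reference point. Strike it if the readings violate~\eqref{Halve} by more than a tolerance $\sigma$. Choose all reading and rounding errors small compared with $\sigma$, so that valid gains are never struck.

Let $e_k$ be the distance to $F^k(p)$ after $k$ intervals. In an interval without a strike, $e_{k+1}\le e_k/2+2\sigma$. In each of the at most $N_0$ others, $e_{k+1}\le\Lambda_0e_k+2\sigma$, where $\Lambda_0\ge1$ depends only on the list. Therefore
$$e_k\le(2\Lambda_0)^{N_0}\big(2^{-k}\mu_0+4\sigma\big).$$
Choose $\mu_0$ so that, for small $\sigma$, this stays below the distance at which~\eqref{Halve} is valid. Then choose $\ell$ large and $\sigma$ small. This proves the claim.

\textbf{Lists of inputs.} Let $N$ bound the cardinality of any $\mu_0/2$-separated subset of the unit neighborhood of $H(\Omega)$. Define
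$$\beta_1=1,\qquad\beta_{j+1}=(1+\Lambda^2)(\beta_j+2).$$
Choose $\mu>0$ with $\Lambda\beta_{N+1}\mu\le\min\{1,\beta_*\}$, and then $\ell$ as above. The order of these choices matters: $N$ does not depend on $\mu$.

Fix $\eps>0$ and a small $s>0$. From the initial state $x\in K$ we want to reach $z=e^{-sf^0}x$. We construct increasing compact sets $\Z_j$ of triples $(\theta,z,p)$, $j\le N+1$, in which $p$ is joined to $z$ by a chain of size at most $\beta_j\mu$. By (i), all these points lie in $\Omega$.

Let $\Z_1$ consist of the triples with $z=e^{-sf^0}x$ and $\|p-x\|\le\mu$ for some $x\in K$. Given $\Z_j$, put
$$\Z_j'=\{(\theta,z,x'):\|x'-F^\ell(p)\|\le\mu\text{ for some }(\theta,z,p)\in\Z_j\}.$$
By (iii), for each triple in $\Z_j'$ an input of effort at most $\Lambda(\beta_j+2)\mu$ steers $x'$ to $z$. Call such an input valid wherever it ends at distance less than $\eps s/8$ from $z$. Lemma~\ref{Lem:Trial}, with hidden parameter $(\theta,z)$, gives a finite list $\mathcal W_j$ of these inputs.

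Obtain $\Z_{j+1}$ by adding to $\Z_j$ all triples $(\theta,z,p)$ in which $p$ is within $\mu$ of the endpoint of \emph{any} input of $\mathcal W_j$ started from a triple $(\theta,z,x')\in\Z_j'$. This set is compact. By (ii), its chains have size at most
$$(\beta_j+1)\mu+\Lambda^2(\beta_j+2)\mu+\mu=\beta_{j+1}\mu.$$

\textbf{The backward step.} Begin by reading $H-sL_{f^0}H$. For small $s$, this gives $\widehat\xi$ with $|\widehat\xi-H(z)|\le\eps s/8$. The routine keeps a list of landmarks $p_1,p_2,\dots$, initially empty, and repeats the following round.
\begin{enumerate}
\item Read $H$. If the reading is within $\mu_0/2$ of the recorded value of a landmark $p_j$, track the recorded orbit of $p_j$. Otherwise make the present state the next landmark $p_j$, apply $u=0$ for $\ell$ units of time, and record $H$ at integer times.
\item Choose an input from $\mathcal W_j$ by the trial rule and apply it.
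\item Read $H$. If the reading is within $\eps s/2$ of $\widehat\xi$, stop. Otherwise strike the input from $\mathcal W_j$.
\end{enumerate}
Suppose all reading and rounding errors are small enough. We verify by induction that $(\theta,z,p_j)\in\Z_j$ for every landmark. This is true for $p_1$. Whichever branch is taken in the first step, the chosen input starts within $\mu$ of $F^\ell(p_j)$, hence from $\Z_j'$. The round thus ends in $\Z_{j+1}$. A landmark created next has index at least $j+1$, and the sets $\Z_j$ increase, which completes the induction.

The recorded values of the landmarks are $\mu_0/2$-separated, so at most $N$ landmarks are created. Valid inputs pass the test in the third step. Hence there are at most $1+\sum_{j\le N}|\mathcal W_j|$ rounds, and only finitely many accuracy requirements were imposed. On stopping, $\|x^+-z\|\le\eps s$. Since $z=x-sf^0(x)+O(s^2)$, the field $-f^0$ is executable.

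\textbf{Conclusion.} The field $f^0$ is complete by (C1), so $e^{tf^0}$ is executable for every $t\in\R$. Let $g_i=\partial f/\partial u_i(\cdot,0)$. The fields $\pm g_i$ are limits of positive multiples of fields $f^v-f^0$, and are therefore executable. So are the fields $\pm(e^{tf^0})^*g_i$. By (C3), their values for $t\in[0,1]$ generate $\R^n$ at every point. Lemma~\ref{Lem:Span} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Learn}]
The two preceding proofs verify the hypothesis of Lemma~\ref{Lem:Span}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Neg}]
\textbf{The family.} Let $\Theta=\{-1,1\}^{\{1,2,\dots\}}$ with the product topology, and let $R_j=10^j$. Choose a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose a smooth $\psi:\R\to[-1,1]$ with $\psi(s)=s$ for $|s|\le1/2$ and $\psi(s)=-1$ for $|s|\ge2$. Define
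\begin{align*}
\gamma_\theta(x)&=2\prod_{j\ge1}\Big(1-\chi(4R_j+1-x_1)\,\chi(\theta_jx_2-3R_j+1)\Big)-1,\\
a_\theta(x)&=\chi(x_1-1)\,\gamma_\theta(x)+\big(1-\chi(x_1-1)\big)\psi(x_2),
\end{align*}
and consider
$$\dot x_1=(1+u^2)\,a_\theta(x),\qquad\dot x_2=(1+u^2)\tanh u,\qquad h(x)=x.$$
The product is locally finite, so the family is regular. Both assumptions hold, with $u_\theta=0$ and a double integrator as linearization. Note that $|a_\theta|\le1$, and that $a_\theta=-1$ on the set $Q_j=\{x_1\le4R_j,\ \theta_jx_2\ge3R_j\}$.

\textbf{Each plant is controllable.} Consider first $\dot x=(a_\theta(x),\sigma)$ with control $|\sigma|\le1$. From any state, take $j$ large and apply $\sigma=\theta_j$ until $\theta_jx_2=3R_j$. At that time $|x_1|\le4R_j$, so the state is in $Q_j$. Apply $\sigma=0$ until $x_1=-4R_j$. Next bring $x_2$ to zero at unit speed, which leaves $x_1\le-R_j$. On $\{x_1\le0,\ 0\le x_2\le1/2\}$ the system is a double integrator, and accelerating, coasting, and braking brings it to the origin.

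In the actual plant, rapid alternation between $u=\pm\overline u$ approximates this trajectory as $\overline u\to\infty$, with time divided by $1+\overline u^2$. This proves the first claim.

\textbf{No controller succeeds.} Fix a controller and $T$. Let $\overline x$ be its closed-loop solution from $(2,0)$ for the auxiliary plant in which $a_\theta$ is replaced by $1$. This solution exists for all time, $\overline x_1$ increases to infinity, and $|\dot{\overline x}_2|\le\dot{\overline x}_1$.

Choose $\theta_j$ so that $\theta_j\overline x_2\le0$ at the instant when $\overline x_1=2R_j$. Before that instant, $|\overline x_2|\le2R_j$. After it, and as long as $\overline x_1\le4R_j+1$, we have $\theta_j\overline x_2\le2R_j+1\le3R_j-1$. Every factor in the product thus equals $1$ along $\overline x$, and so $a_\theta(\overline x)=1$. Hence $\overline x$ is also the closed-loop solution for the plant $\theta$, and it is unbounded.
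\end{proof}

\end{document}
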